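\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bbm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Balancing the Mafia game for any deck\\ of plain roles and Nurses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mafia (or Werewolf) is often dealt from a deck of role cards whose composition everybody knows. When all citizens hold the same card, the mafia can imitate them perfectly, and a balanced game of $n$ players has on the order of $\sqrt n$ mafia members. With several kinds of cards the imitation fails, because false claims can be counted.

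We find the order of the balanced size, under optimal play, for every deck made of plain roles (names with no abilities) in $a_1,\dots,a_k$ copies and of $d$ Nurses (who may protect themselves, the attacked player being announced). If the players can exchange private messages, it is
$\sqrt{a_1}+\dots+\sqrt{a_k}+\sqrt{nd}$,
up to absolute constant factors. If the plain roles are equally frequent and the cards of the dead are shown, simultaneous public announcements suffice.

When all citizens hold different plain cards and can talk in private, they defeat with high probability any mafia that falls short of $n/2$ by much more than $n^{2/3}$. The exponent $2/3$ is exact. Against the largest possible minority we find their winning-chance in closed form. It decays as $n^{-1}$ for odd $n$ and as $n^{-3/2}$ for even $n$.
\end{abstract}

\section{Introduction}
\label{s:introduction}

In the party game Mafia, a few players who know each other (the mafia) hide among many who do not (the citizens). Every day all players vote to lynch one person, and every night the mafia kills a citizen. The basic mathematical result on the game is the square root law: with $n$ players, the two groups have comparable chances when the mafia size is of order $\sqrt n$ \cite{BEM,Migdal}.

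This law rests on the observation that a mafia member can behave exactly as a citizen would, so that no debate improves on a random lynch. The observation is correct when the citizens are identical. In real games they seldom are. They draw cards from a known deck, which may contain Nurses and many other characters, and in some variants no two cards are alike. A mafia member who poses as a citizen must then pose as a particular kind of citizen. If the deck has five Bakers and six people claim to be one, somebody is lying, even if a Baker has no ability at all.

We call a role \emph{plain} if it is only a name. We consider $n$ players, of whom $m$ are in the mafia, $d$ are Nurses and $a_i$ hold the $i$-th plain role. We ask:
\begin{itemize}
\item How large should the mafia be for a given deck, if both groups play optimally?
\item How much can the citizens gain from names alone, and how much from a Nurse?
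\item Do they need to talk in private?
\end{itemize}

Our main result (Theorem~\ref{t:general}) answers the first question up to absolute constants, for all such decks at once, when private messages are allowed. The mafia winning-chance $w$ satisfies
\begin{align}
1-A\frac{B^2}{m^2}\le w\le A\frac mB,
\qquad B=\sum_{i}\sqrt{a_i}+\sqrt{nd},
\label{eq:main}
\end{align}
where $A$ is an absolute constant. So the square root law holds role by role, and the contributions add up. With no Nurses, one role gives $\sqrt n$, while $k$ equally frequent roles give $\sqrt{nk}$, and one common role with $k$ unique cards gives $\sqrt n+k$. Every exponent between $1/2$ and $1$ occurs without any special ability. Our Nurses may protect themselves and the target of each attack is announced. Under these rules $d$ Nurses are worth about as much as dividing all citizens into $d$ equal roles.

If all cards are plain and different, the balanced size is as large as $n/2-\Theta(n^{2/3})$ (Theorem~\ref{t:different}). In this game the parity effect found in \cite{Migdal} grows from a constant factor to a power of $n$. Finally, for equally frequent plain roles \eqref{eq:main} holds without private messages (Theorem~\ref{t:open}). The plain cards are then best kept secret for a while and announced all together at the right moment.

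The mathematical literature on the game is small. Braverman, Etesami and Mossel \cite{BEM} proved the square root law. They also showed that one Detective, with private messages and anonymous votes, lets the citizens resist a mafia of linear size. We borrow their idea of a secret group of citizens who are spared in the lynchings. Yao \cite{Yao} sharpened the estimates for identical citizens, and Migda{\l} \cite{Migdal} solved that game in closed form. The latter paper mentions both the Nurse and a variant in which every player has a different role, but analyzes neither. Later works treat ties and the timing of a Detective's claim \cite{Wang}, or simulate accumulating suspicion \cite{Stock}.

That a ``mass claim'' of roles can help the citizens is folklore among players. The closest formal work is by Carminati, Zhang, Farina, Gatti and Sandholm \cite{Carminati}. They give a three-player voting game whose value changes when two cards are made distinguishable, and they show that private messages can replace a mediator in hidden-role games. We use their notion of value and follow their route through a mediator. We know of no earlier result on how the balanced size grows with the number of plain roles or Nurses.

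Section~\ref{s:model} gives the rules and reduces the game without Nurses to a recurrence. Section~\ref{s:different} treats the special case in which all cards are different. Section~\ref{s:evolution} describes the evolution of the game under random lynching. In Section~\ref{s:general} we prove \eqref{eq:main}, and in Section~\ref{s:open} we turn to the game without private messages. Section~\ref{s:remarks} lists what remains open. Two derivations are left to Appendices \ref{a:secretary} and \ref{a:reserve}.

\section{Model}
\label{s:model}

We use the following rules.
\begin{itemize}
\item The deck has $m$ mafia cards, $d\ge0$ Nurse cards and $a_i\ge1$ cards of the plain role $i$, for $i=1,\dots,k$. There are $n$ cards in total and $1\le m<n/2$. All these numbers are public.
\item The cards are dealt uniformly at random. Everyone outside the mafia, including the Nurses, is a citizen. A citizen sees only his own card. Mafia members know each other, but do not see the cards of the citizens.
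\item A turn consists of a day and a night. During the day:
\begin{itemize}
\item There is a debate, made of finitely many rounds of simultaneous messages. A message is either a public announcement or a private message to one player.
\item One player is lynched by a plurality vote, with ties broken at random.
\end{itemize}
\item During the night:
\begin{itemize}
\item Each Nurse may secretly protect one player, possibly herself.
\item The mafia must attack one citizen, who dies unless protected. The name of the attacked player is announced.
\end{itemize}
\item The dead show their cards and take no further part.
\item The result is checked each morning. The citizens win if the mafia is dead. The mafia wins if it is at least as numerous as the citizens.
\end{itemize}
The last condition is the second of the two boundary conditions discussed in \cite{Migdal}. To keep all turns alike, after the last mafia member is lynched we let a dummy night remove a random citizen. This does not affect the result.

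A strategy of the citizens fixes the length of the debates and gives each seat a randomized program, which reads the player's card and observations. The mafia knows these programs and acts as a single player with unlimited computing power. As in \cite{Carminati}, the mafia winning-chance is
\[
w=\inf_{\text{citizens}}\ \sup_{\text{mafia}}\ \Pr[\text{the mafia wins}].
\]
We write $w_{\rm open}$ for the same quantity when the debate is \emph{open}, that is, when there are no private messages. Clearly $w\le w_{\rm open}$.

We denote by $C$, $M$ and $X=C+M$ the current numbers of citizens, mafia members and all players. The letters $A$ and $\delta$ stand for positive absolute constants, which may change from line to line. We write $f\asymp g$ if $\delta g\le f\le Ag$. We will often use the \emph{maximal inequality}: a nonnegative supermartingale started at $y$ reaches a level $\lambda$ with probability at most $y/\lambda$.

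Let us first see what is left of the imitation argument. An \emph{allocation} is a vector $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ of nonnegative integers with sum $m$. In the \emph{imitation strategy} the mafia distributes false labels among its members uniformly at random, using the label $i$ exactly $\mu_i$ times. Each member runs the program of a citizen with his seat and his label. At night the mafia attacks a uniformly random living citizen. The label of a citizen is simply his card. We call a citizen \emph{marked} if he or she is a Nurse or has survived an attack.

\begin{lemma}\label{l:imitation}
Let the mafia use the imitation strategy. Condition on all labels, on the coins of all programs and on the public history. Then for each $i$ the living mafia members with label $i$ form a uniformly random subset, of known size, of the living unmarked players with that label.
\end{lemma}

\begin{proof}
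At the start, all placements of the mafia with $\mu_i$ members in each label $i$ are equally likely. Every message, vote and protection is a function of the data on which we condition. A lynch only rules out the placements that disagree with the card shown. An attack rules out the placements in which the target is in the mafia, and has the same probability $1/C$ under all the others. So the remaining placements stay equally likely.
\end{proof}

For the rest of this section let $d=0$. Consider the following controlled Markov chain. Its state $(\bc,\bbm)$ lists the numbers $c_i$ of citizens and $m_i$ of mafia members alive with each label $i$. By day we choose a label, and a uniformly random player with this label dies. At night a uniformly random citizen dies. A \emph{rule} is a way of choosing the labels, possibly randomized and dependent on the past. Let $W(\bc,\bbm)$ be the mafia winning-chance under the best rule. Then $W=0$ if $M=0$, and $W=1$ if $M\ge\max(C,1)$. In all other states
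\begin{align}
W(\bc,\bbm)&=\min_{i:\,c_i+m_i>0}\ \frac{c_i\,\overline W(\bc-\be_i,\bbm)+m_i\,\overline W(\bc,\bbm-\be_i)}{c_i+m_i},\label{eq:W}\\
\overline W(\bc,\bbm)&=\sum_j\frac{c_j}{c_1+\dots+c_k}\,W(\bc-\be_j,\bbm),\nonumber
\end{align}
where $\be_i$ is the $i$-th unit vector. For $k=1$ this is the recurrence of \cite{Migdal}.

\begin{proposition}\label{p:reduction}
If $d=0$, then $w=\max_{\boldsymbol\mu}W(\mathbf a,\boldsymbol\mu)$, the maximum being over all allocations.
\end{proposition}

\begin{proof}
Let the mafia imitate with an allocation $\boldsymbol\mu$. By Lemma~\ref{l:imitation}, a lynched player with label $i$ is in the mafia with probability $m_i/(c_i+m_i)$, whatever the citizens do. Hence $W(\bc,\bbm)$ is a submartingale and $w\ge W(\mathbf a,\boldsymbol\mu)$.

For the converse, suppose first that the citizens have an honest secretary, who initially knows no cards. On the first day each player privately reports a label to the secretary, and the citizens report the truth. A missing or illegal report counts as the label $1$. By subtracting the deck from the reports, the secretary learns the state. Each day the secretary picks a minimizer $i$ in \eqref{eq:W} and names a uniformly random living player with label $i$. All citizens vote for him, so he is lynched.

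The chance that a given player is named depends only on the state and on his own label. If he is a citizen, this label is shown at once. So, given all that the mafia has seen, the remaining cards are always arranged uniformly among the living citizens. Whoever is attacked therefore has label $j$ with probability $c_j/C$. Thus the game follows the chain under the best rule, and the mafia can only choose the allocation.

In Appendix~\ref{a:secretary} we replace the secretary with private messages, at an arbitrarily small cost.
\end{proof}

A label is \emph{contested} if $m_i>0$, and the citizens with other labels are \emph{cleared}. The \emph{surplus} is the morning value of $S=C-M$. It drops by $2$ when a citizen is lynched and does not change when a mafia member is lynched. The mafia wins exactly when $S$ becomes nonpositive.

\section{Game with all cards different}
\label{s:different}

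We start with the deck that is the furthest from the classical one. It shows how much names alone can do.

\begin{theorem}\label{t:different}
Let private messages be allowed, $d=0$ and $a_i=1$ for all $i$. Put $s=n-2m$, and let $\gamma=1$ for odd $n$ and $\gamma=3/2$ for even $n$. Then
\begin{align}
w\le A\,\frac{n}{s^{3/2}}
\qquad\text{and}\qquad
1-w\le A\left(\frac{s^{3/2}}{n}\right)^{\gamma}.\label{eq:different}
\end{align}
Moreover,
\begin{align}
1-w=\begin{cases}
\dfrac1{m+1}&\text{if }n=2m+1,\\[2ex]
\dfrac{2}{(m+1)(m+2)}\,\dfrac{(2m+1)!!}{(2m)!!}&\text{if }n=2m+2.
\end{cases}\label{eq:closed}
\end{align}
\end{theorem}

So the citizens win with probability tending to $1$ if $s/n^{2/3}\to\infty$, and to $0$ if $s/n^{2/3}\to0$. For instance, a mafia holding $49\%$ of the seats loses a large game with high probability. The second line of \eqref{eq:closed} is asymptotic to $4\pi^{-1/2}m^{-3/2}$. Hence one additional citizen in the game with $n=2m+1$ \emph{divides} the chances of the citizens by a factor of order $\sqrt n$.

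The reason for the citizens' strength is that the mafia does not know whose cards it has claimed. When it kills the true holder of a card, it betrays everyone who reported that card.

We work with the chain of Proposition~\ref{p:reduction}. Call a mafia member \emph{exposed} if the citizen with his label is dead. Let $P$ be the number of living mafia members who are not exposed, and put $Z=C-P$. In the morning $Z\ge S$, with equality if nobody is exposed. At nightfall $Z\ge S'+1$, where $S'$ is the surplus of the next morning.

Lynching an exposed player changes none of $C,P,Z$. A \emph{guess} is a lynch in a label carried by one citizen and $j\ge1$ mafia members. It changes $(C,P,Z)$ into
\begin{align}
\begin{array}{ll}
(C,\ P-1,\ Z+1)&\text{with probability }j/(j+1)\quad\text{(right)},\\
(C-1,\ P-j,\ Z-1+j)&\text{with probability }1/(j+1)\quad\text{(wrong)}.
\end{array}\label{eq:guess}
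\end{align}
If $J$ mafia members share the label of the night's victim, the night acts as
\begin{align}
(C,P,Z)\to(C-1,\ P-J,\ Z-1+J),\qquad \E J=P/C.\label{eq:night}
\end{align}
The citizens will use the \emph{patient rule}: lynch an exposed player if there is one, and otherwise guess in a label with the most mafia members.

\begin{proof}[Proof of the first bound in \eqref{eq:different}]
Fix any allocation and use the patient rule. Define $h(1)=h(2)=1$ and
\[
\frac{h(S)}{h(S-2)}=\frac{(S+1)(S+3)}{(S-1)(S+2)}\qquad(S\ge3).
\]
The ratio is $1+3/S+O(S^{-2})$, so $h(S)\asymp S^{3/2}$. We watch the game only on the mornings when nobody is exposed; the first morning is one of them. We claim that $M/h(S)$ is a supermartingale along these mornings, as long as $M\ge1$ and
\begin{align}
C\le S(S-1)/2.\label{eq:good}
\end{align}
These two conditions force $S\ge4$, so the next guess cannot lose the game.

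Take such a morning and keep its values $S$ and $M$ fixed. Let $j=\max_i m_i$ and $\kappa=(j-1)(S-1)/2$. We first show that, after the guess and until the next watched morning, $P/U$ is a supermartingale, where $U=Z+1+\kappa$. Only the nights matter. By \eqref{eq:night}, a night changes $1+P/U=(C+\kappa+1)/U$ into $(C+\kappa)/(U-1+J)$. Since $0\le J\le j$,
\[
\frac1{U-1+J}\le\frac1{U-1}-\frac{J}{(U-1)(U-1+j)},
\]
and therefore
\[
\E\,\frac U{U-1+J}-1\le\frac{j-1+UZ/C}{(U-1)(U-1+j)}.
\]
We need the right side to be at most $1/(C+\kappa)$. This follows from the identity
\[
(U-1)(U-1+j)-(C+\kappa)\left(j-1+\frac{UZ}C\right)=P\left(\frac{\kappa U}C-(j-1)\right).
\]
Indeed, at nightfall $U\ge S'+2\ge S$, so $\kappa U\ge(j-1)C$ by \eqref{eq:good}.

On the next watched morning $P=M'$ and $Z=S'$. By \eqref{eq:guess} and optional stopping,
\begin{align*}
\E[M'\mid\text{right}]&\le M\,\frac{S+1+\kappa}{S+2+\kappa}\le M\left(1-\frac1{j(S+2)}\right),\\
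\E[M'\mid\text{wrong}]&\le M\,\frac{S-1+\kappa}{S+j+\kappa}=M\,\frac{S-1}{S+1}.
\end{align*}
Consequently
\[
\E\,\frac{M'}{h(S')}\le\frac M{h(S)}\cdot\frac1{j+1}\left(j-\frac1{S+2}+\frac{S+3}{S+2}\right)=\frac M{h(S)},
\]
as claimed. Before the mafia can win, there must be a watched morning with $M\ge1$ and $S\ge1$ on which \eqref{eq:good} fails. Then $M\ge\max\{1,S(S-3)/2\}\ge\delta h(S)$. By the maximal inequality this has probability at most $Am/h(s)$.
\end{proof}

\begin{proof}[Proof of the second bound in \eqref{eq:different}]
Let the mafia use $m$ different labels, so that $j=1$ and $J\in\{0,1\}$ throughout. Consider any rule. Write $(z)_\gamma=\Gamma(z+1)/\Gamma(z+1-\gamma)$ for integers $z\ge1$. Then $(z)_\gamma\asymp z^\gamma$, and $(z-1)_\gamma=(1-\gamma/z)(z)_\gamma$ for $z\ge2$.

The positive values of $S$ are $2\gamma-1,2\gamma+1,\dots$. For these we define $g(2\gamma-1)=1$ and
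\[
\frac{g(S-2)}{g(S)}=\frac{S+1-2\gamma}{S+1-\gamma}\left(1-\frac\gamma{S^{3/2}}\right)\qquad(S\ge3).
\]
The ratio is $1-\gamma/S+O(S^{-3/2})$, so $g(S)\asymp S^{\gamma/2}$. Put
\[
\Phi=g(S)\,\frac{(Z)_\gamma}{(C)_\gamma}.
\]
Here we update $S$ immediately after the lynch, and set $\Phi=0$ once $S\le0$.

At night $Z$ drops by one with probability $Z/C$ and otherwise stays. So the mean of $(Z)_\gamma$ is multiplied by $1-\gamma/C$, as is $(C)_\gamma$, and the mean of $\Phi$ is preserved. Lynching an exposed player preserves $\Phi$, and lynching a cleared citizen lowers it. If $C\ge S^{3/2}$, a right and a wrong guess multiply $\Phi$ respectively by at most
\[
\frac{S+1}{S+1-\gamma}\qquad\text{and}\qquad\frac{S+1-2\gamma}{S+1-\gamma}.
\]
The average of these is $1$. Hence $\Phi$ is a supermartingale until the first morning with $S\ge1$ and $C\le S^{3/2}$. On that morning $\Phi\ge\delta(S^{3/2}/C)^\gamma\ge\delta$. If the citizens win, such a morning comes, because in the end $C=S$. Initially $\Phi\le A(s^{3/2}/n)^\gamma$, and the maximal inequality gives the bound.
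\end{proof}

\begin{proof}[Proof of \eqref{eq:closed}]
Now $s=2\gamma-1$, so lynching any citizen loses the game. In the previous proof a right guess at most doubles $\Phi$ and a wrong one sets it to zero, whatever $C$ is. So $\Phi$ is a supermartingale until the end, when it equals the indicator of the citizens' victory. This gives $1-w\le(s)_\gamma/(m+s)_\gamma$.

Conversely, take any allocation and the patient rule. A guess is made only when $Z=s$, so it doubles $\Phi$ with probability at least $1/2$. The increments $(z)_\gamma-(z-1)_\gamma=\gamma\,\Gamma(z)/\Gamma(z+1-\gamma)$ do not decrease in $z$. Therefore
\[
(Z-1+J)_\gamma\ge(Z-1)_\gamma+J\big[(Z)_\gamma-(Z-1)_\gamma\big].
\]
By \eqref{eq:night} the right side has mean $(1-\gamma/C)(Z)_\gamma$. So $\Phi$ is a submartingale, and $1-w\ge(s)_\gamma/(m+s)_\gamma$. Writing out the Gamma functions gives \eqref{eq:closed}.
\end{proof}

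\section{Evolution}
\label{s:evolution}

For a general deck the citizens will mostly lynch at random. Here we describe how the mafia and the cleared citizens die out in such a game. We start from any morning, with $X_0$ players and $M_0$ mafia members, and no Nurse is active.

\subsection{The mafia}

Suppose that each day the victim is drawn uniformly from a set that contains the whole mafia. For an integer $p\ge1$ let $(M)_p=M(M-1)\cdots(M-p+1)$. A draw from $u\le X$ players multiplies the mean of $(M)_p$ by $1-p/u\le 1-p/X$. We also have
\begin{align}
1-\frac px\le\left(1-\frac1x\right)^p\le\left(\frac{x-1}{x+1}\right)^{p/2}\qquad(x\ge1).\label{eq:elementary}
\end{align}
Since $X$ drops by $2$ in a turn,
\begin{align}
\frac{(M)_p}{(X+1)^{p/2}}\quad\text{is a supermartingale.}\label{eq:decay}
\end{align}
Versions of this for $p=1$ and $p=2$ appear in \cite{Migdal} and \cite{BEM}. When the mafia wins, $M\ge\max(1,X/2)\ge\frac12\sqrt{X+1}$. So the case $p=1$ gives the classical bound
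\begin{align}
\Pr[\text{the mafia wins}]\le\frac{2M_0}{\sqrt{X_0}}.\label{eq:classical}
\end{align}

\subsection{Cleared citizens}

An ordinary citizen can die both by day and by night. A mafia member dies only by day, and this is the source of the square root law. A cleared citizen dies only by night. As the mafia cannot tell who is cleared, such citizens disappear at about the same rate as the mafia does. If they outnumber it well at the start, they should outlast it.

\begin{lemma}\label{l:reserve}
Suppose that in the chain of Section~\ref{s:model} at least $V$ citizens are cleared, and $M_0\le V/1080$. Let every further victim be drawn uniformly from the players with contested labels. Then
\[
\Pr[\text{the mafia wins}]\le A\,\frac{M_0}{\sqrt{X_0}}\,e^{-\delta V^2/X_0}.
\]
\end{lemma}

The derivation is in Appendix~\ref{a:reserve}.

\section{General solution}
\label{s:general}

For an arbitrary deck put
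\[
Q=\sum_{i=1}^k\sqrt{a_i},\qquad B=Q+\sqrt{nd}.
\]
Note that $Q\le n$ and $B^2\ge Q^2+nd>n/2$.

\begin{theorem}\label{t:general}
Let private messages be allowed. For every deck of plain roles and Nurses and every $1\le m<n/2$,
\[
1-A\frac{B^2}{m^2}\le w\le A\frac mB.
\]
If $d=0$, then moreover
\begin{align}
w&\le A\,\frac m{\sqrt n}\,e^{-\delta Q^2/n}&&\text{for }m\le10^{-6}Q,\label{eq:small}\\
1-w&\le\exp\left(1+\frac{Q^2}n-\frac{m^2}{5000\,n}\right)&&\text{for all }m.\label{eq:large}
\end{align}
\end{theorem}

In particular, every game with $1/4\le w\le3/4$ has $m\asymp B$. The ratio $Q^2/n$ serves as the effective number of roles; for $k$ equal roles and $d=0$ it is of order $k$. When it is large, the outcome is almost certain as soon as $m/Q$ leaves a fixed interval.

We give two strategies for the citizens, one using the plain roles and one using the Nurses. Then we give a strategy for the mafia that works against anything the citizens may do.

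\subsection{Using the plain roles}

We prove \eqref{eq:small}. By Proposition~\ref{p:reduction} it is enough to find a good rule for each allocation $\boldsymbol\mu$. If $Q<32\sqrt n$, the bound follows from \eqref{eq:classical}, so let $Q\ge32\sqrt n$.

The idea is the following. If we lynch in a label $i$ until all its mafia members are found, about $a_i/(\mu_i+1)$ of its citizens are left, and they are cleared. To keep this number well below $\sqrt{a_i}$, the mafia must spend well over $\sqrt{a_i}$ members on the label. A mafia much smaller than $Q$ cannot afford this for most labels.

Order the roles so that $a_1\le a_2\le\dots\le a_k$. Let $I$ be the longest initial segment with at most $n/16$ cards in total. Together with the next role it contains more than $1/16$ of the citizens' cards. The contribution of one card to $Q$ is $1/\sqrt{a_i}$, which does not increase with $i$. Hence
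\[
\sum_{i\in I}\sqrt{a_i}\ge\frac Q{16}-\sqrt n\ge\frac Q{32}.
\]
The rule has two phases. In the first we take the labels of $I$ one by one, and lynch in each until it is no longer contested. In the second we draw the victims uniformly from all players with contested labels.

The first phase lasts at most $n/16+m\le n/8$ turns. During it $X\ge3n/4$ and $C\ge n/2$, so the mafia cannot win. We may realize this phase by shuffling the players of each label into a list, independently of the other lists and of the nights, and always lynching the first living player on the list. A citizen with a label in $I$ is \emph{safe} if he comes after all mafia members on his list. A safe citizen is never lynched, and he is cleared if he survives the first phase.

Call $i\in I$ \emph{light} if $\mu_i\le\sqrt{a_i}/4$. The sum of $\sqrt{a_i}$ over the other labels of $I$ is at most $4m\le Q/64$. So over the light ones it is at least $Q/64$. For a light label, the last $\lceil\sqrt{a_i}\,\rceil$ places on the list contain a mafia member with probability at most
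\[
\frac{\lceil\sqrt{a_i}\,\rceil\,\mu_i}{a_i+\mu_i}\le\frac12.
\]
Thus, independently and with probability at least $1/2$, each light label has at least $\sqrt{a_i}$ safe citizens. Since $\sum_i a_i\le n$, Hoeffding's inequality shows that there are at least $G=\lceil Q/256\rceil$ safe citizens, except with probability $\exp(-2(Q/256)^2/n)$.

Given the lists, fix $G$ safe citizens. Each night of the first phase kills one of them with conditional probability at most $2G/n$. So the number killed is dominated by a binomial variable with mean at most $G/4$. By Chernoff's bound it exceeds $G/2$ with probability at most $e^{-G/12}\le e^{-\delta Q^2/n}$.

Therefore, except with probability $2e^{-\delta Q^2/n}$, the second phase starts with at least $Q/512\ge1080\,m$ cleared citizens. In that case we apply Lemma~\ref{l:reserve}, and in the exceptional case we apply \eqref{eq:classical}. As $3n/4\le X_0\le n$, both contributions are bounded by the right side of \eqref{eq:small}. This proves \eqref{eq:small}.

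The function $xe^{-\delta x^2}$ is bounded, so \eqref{eq:small} implies
\begin{align}
w\le A\,m/Q.\label{eq:Q}
\end{align}
For $m>10^{-6}Q$ this bound is trivial. It also holds for $d>0$, since the Nurses may protect nobody and act as one more plain role.

\subsection{Using the Nurses}
\label{s:nurses}

Let $d\ge1$. We show that, even in an open debate,
\begin{align}
w\le w_{\rm open}\le\frac{14\,m}{\sqrt{nd}}.\label{eq:nurses}
\end{align}
Together with \eqref{eq:Q} this gives $w\le Am/B$.

Recall from \cite{BEM,Migdal} that the citizens can draw a fair lot in public. All players announce random numbers at once, and the sum is taken modulo the number of candidates. Let every Nurse protect herself each night. Let the victim of each day be drawn by lot from the living players who have not survived an attack. A Nurse who has been attacked once then never dies.

The mafia may avoid creating such Nurses by attacking the same one again and again. But then it kills nobody, while the lynchings go on. The following argument covers all mixtures of the two options.

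A citizen's card has no effect until he is attacked or lynched. So we may shuffle the citizens' cards into a pile and deal them late. A citizen gets the top card when he is first attacked, or the bottom card if he is lynched before that. Let $\nu(f)$ be the number of Nurses among the top $f$ cards of the initial pile, and put
\[
\Lambda=\max_{0\le f\le n-m}\frac{f+1}{\nu(f)+1}\ \ge1.
\]
Read $f$ downwards. Given $\nu(f)=v$, we have $\nu(f-1)=v-1$ with probability $v/f$. The mean of the next ratio is then $(f+1)/(v+1)$ if $v\ge1$, and is smaller than that if $v=0$. So the ratio is a supermartingale, and it starts below $n/d$. The maximal inequality gives $\Pr[\Lambda\ge\lambda]\le n/(d\lambda)$, whence
\begin{align}
\E\sqrt\Lambda\le2\sqrt{n/d}.\label{eq:Lambda}
\end{align}

Now condition on the pile. Let $X_t$ be the number of players after $t$ turns, and let $\pi_t=\prod_{u<t}(1-1/X_u)$. The lots are independent of the pile, so $M_t/\pi_t$ is a supermartingale.

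Suppose that the mafia wins after $t$ turns, with $X$ players left, having attacked $f$ different citizens. Then $X\ge\nu(f)+1$, and so $f\le\Lambda X$. Every integer in $(X,n]$ is one of $X_0,\dots,X_{t-1}$, apart from one skipped integer for each successful attack. There are at most $f$ skipped integers, and no two are adjacent. Hence
\[
\pi_t\le\frac Xn\prod_{l=0}^{f-1}\frac{X+1+2l}{X+2l}\le\frac{2X}n\sqrt{\frac{X+2f}X}\le\frac{2X}n\sqrt{3\Lambda}.
\]
Here we bounded the first factor by $2$, and the others using $(1+1/y)^2\le(y+1)/(y-1)$. Since $M_t\ge X/2$, we get $M_t/\pi_t\ge n/(4\sqrt{3\Lambda})$. Given the pile, this has probability at most $4m\sqrt{3\Lambda}/n$. Averaging with \eqref{eq:Lambda} proves \eqref{eq:nurses}.

\subsection{Strategy for the mafia}

If $k=0$, then $B>m$ and the lower bound on $w$ is trivial. Otherwise let the mafia imitate, with any allocation satisfying
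\[
\mu_i\ge\left\lfloor\frac m2\left(\frac{a_i}n+\frac{\sqrt{a_i}}Q\right)\right\rfloor.
\]
One exists, because the right sides sum to at most $m$. The ratios $r_i=a_i/(\mu_i+1)$ then obey
\begin{align}
\max_i r_i\le\frac{2n}m,\qquad\sum_i r_i\le\frac{2Q^2}m.\label{eq:r}
\end{align}
In words, the mafia is not too thin in any label, and few citizens can be cleared in total.

Fix any strategy of the citizens, and condition as in Lemma~\ref{l:imitation}. Let $c_i$ count the living unmarked citizens with label $i$, and let $m_i$ count the living mafia members with that label. Let $Y$ count the living marked citizens, so that $C=Y+\sum_ic_i$. Put $p=\lfloor m^2/(5000n)\rfloor$. Both lower bounds on $w$ are trivial if $p=0$, so let $p\ge1$.

We stop on the first morning on which $C\le4p$ or the mafia has won. If the citizens win before that, we continue with dummy nights, with no lynchings and no protections. Initially $C>n/2>4p$, and $C$ drops by at most $2$ in a turn. So, if the citizens are to win, at the stopping time
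\begin{align}
4p-1\le C\le4p\qquad\text{and}\qquad M<C.\label{eq:stop}
\end{align}
We show that \eqref{eq:stop} is unlikely. The main tool is the quantity
\[
H=\sum_{p_1+\dots+p_k=p}\ \prod_{i=1}^k\varphi_{p_i}(c_i,m_i),
\qquad
\varphi_q(c,\mu)=\frac{c(c-1)\cdots(c-q+1)}{(\mu+1)(\mu+2)\cdots(\mu+q)},
\]
where the $p_i$ are nonnegative integers and $\varphi_0=1$.

\medskip\noindent\emph{No lynch raises the mean of $H$.}
If $\varphi_q(c,\mu)=0$, it stays zero. Otherwise, for $\mu\ge1$, a lynch among $c$ citizens and $\mu$ mafia members multiplies its mean by
\[
\frac{c-q}{c+\mu}+\frac{\mu+q}{c+\mu}=1,
\]
by Lemma~\ref{l:imitation}. For $\mu=0$ it cannot grow. Lynching a marked player does not change $H$.

\medskip\noindent\emph{Every night lowers it.}
Let $C'\le C$ be the number of citizens at nightfall. An unmarked citizen who is attacked leaves the count $c_i$, whether he dies or becomes marked. So the mean of each term of $H$ is multiplied by $1-\sum_ip_i/C'\le1-p/C$. By \eqref{eq:elementary},
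\begin{align}
H/(C+1)^{p/2}\quad\text{is a supermartingale.}\label{eq:H}
\end{align}

\medskip\noindent\emph{It starts small.}
Take $x=m/(4n)$, so that $xr_i\le1/2$ by \eqref{eq:r}. Initially $\varphi_q(c_i,m_i)\le r_i^q$. Using \eqref{eq:r} again,
\[
H\le x^{-p}\prod_i\frac1{1-xr_i}\le x^{-p}\exp\Big(2x\sum_ir_i\Big)\le\left(\frac{4n}m\right)^pe^{Q^2/n}.
\]

\medskip\noindent\emph{It is large if the citizens keep the majority.}
Suppose that \eqref{eq:stop} holds and $Y\le p/2$. Then
\[
\sum_i(2c_i-m_i)=2C-2Y-M\ge C+1-p\ge3p.
\]
Put $q_i=\max\{0,\lceil(2c_i-m_i)/3\rceil\}$. We have $\sum_iq_i\ge p$, so we can choose $p_i\le q_i$ with sum $p$. If $q_i\ge1$, then $3q_i\le2c_i-m_i+2$, that is, $m_i+q_i\le2(c_i-q_i+1)$. Hence every ratio $(c_i-l+1)/(m_i+l)$ with $1\le l\le p_i$ is at least $1/2$. This single term shows that $H\ge2^{-p}$.

\medskip
We apply the maximal inequality to \eqref{eq:H}, using $4p+1\le5p$ and the initial bound $C>n/2$. It gives
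\begin{align}
\Pr\big[\eqref{eq:stop}\text{ and }Y\le p/2\big]\le\left(\frac{640\,pn}{m^2}\right)^{p/2}e^{Q^2/n}\le e^{Q^2/n-p},\label{eq:fewmarked}
\end{align}
because $640/5000<e^{-2}$. For $d=0$ we have $Y=0$, and \eqref{eq:large} follows.

It remains to control the marked citizens. Suppose that $u$ unmarked and $v$ marked citizens are protected on some night, so $u+v\le d$. Then $Y$ grows by one with probability $u/C'$, and drops by one with probability $(Y-v)/C'$. A lynch cannot increase $Y$. So over a whole turn the new value has mean at most $Y(1-1/C)+d/(C-1)$. By \eqref{eq:elementary}, the mean of $Y/\sqrt{C+1}$ grows by at most $d(C-1)^{-3/2}$.

Before the stopping time $C-1\ge(X-1)/2$ and $X-1\ge4p$, and $X$ strictly decreases. Initially $Y=d$. So at the stopping time
\[
\E\,\frac Y{\sqrt{C+1}}\le\frac d{\sqrt{4p}}+2^{3/2}d\sum_{y\ge4p}y^{-3/2}\le\frac{4d}{\sqrt p}.
\]
If \eqref{eq:stop} holds and $Y>p/2$, this variable exceeds $\sqrt{p/20}$. By Markov's inequality and \eqref{eq:fewmarked},
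\[
1-w\le e^{Q^2/n-p}+\frac{18\,d}p.
\]
We may assume that $m^2\ge10^5B^2$, as otherwise $1-w\le AB^2/m^2$ is trivial. Then $p\ge m^2/(10^4n)\ge10\,Q^2/n$, so the first term is at most $e^{-0.9p}\le1/p$. Hence $1-w\le10^4(n+18nd)/m^2\le AB^2/m^2$. This completes the proof of Theorem~\ref{t:general}.\qed

\section{Game with an open debate}
\label{s:open}

Our use of the plain roles relied on hiding the cleared citizens from the mafia. Public claims would show them. However, the citizens can wait. Since the dead show their cards, the remaining deck is always known, and it has fewer repetitions as it shrinks. Once a typical role has only a few living holders, a false claim points to a small set of suspects.

\begin{theorem}\label{t:open}
Suppose that at least $3/4$ of the citizens' cards belong to plain roles with at most $b$ copies each. Then
\begin{align}
w_{\rm open}\le A\,\frac{m\sqrt b}n.\label{eq:open}
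\end{align}
Consequently, if $a_1=\dots=a_k$, then for every $d\ge0$
\[
1-A\frac{B^2}{m^2}\le w\le w_{\rm open}\le A\frac mB.
\]
\end{theorem}

\begin{proof}
Let the Nurses protect nobody and act as a plain role. Call the roles in the assumption \emph{rare}. Put $L=n/b$, so that the right side of \eqref{eq:open} is $Am/\sqrt{nL}$. If $L\le16$, lynching by lot and \eqref{eq:classical} are enough.

Otherwise the citizens lynch by lot among all players until the first morning with $X\le L$. On that morning all players announce their cards at once, with an illegal announcement counting as role $1$. A role is contested if it has more claimants than remaining cards. From then on the citizens lynch claimants of contested roles, in the order of seats.

Up to the morning of the claims $X\ge7L/8$. By \eqref{eq:decay} with $p=1$, the chance that $M\ge X/16$ on one of these mornings is at most $Am/\sqrt{nL}$. Also, on the morning of the claims
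\begin{align}
\E M\le Am\sqrt{L/n},\label{eq:EM}
\end{align}
where we put $M=0$ if the game has already ended.

Condition on the values of $C$ and $M$ up to that morning, and suppose that on it $1\le M<C/15$. Nobody has used his card yet, so the living citizens hold a uniformly random set of $C$ of the citizens' cards. Let $c_i$ of them have role $i$, and let $D$ of them have roles that are not rare. At most $M$ roles are contested. By the Cauchy--Schwarz inequality, the number of citizens with contested roles is at most
\[
D+\sqrt{MR},\qquad\text{where }R=\sum_{i\text{ rare}}c_i^2.
\]
To win, the mafia needs at least $(C-M)/2>7C/15$ citizens to be lynched. So it needs $D\ge C/3$ or $\sqrt{MR}\ge2C/15$.

The variable $D$ is hypergeometric, with mean and variance at most $C/4$. By Chebyshev's inequality the first event has probability at most $36/C$. Next, as $C\le n/b$ and $n-m>n/2$,
\[
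\E R\le C+\frac{C^2}{(n-m)^2}\sum_{i\text{ rare}}a_i^2\le C+\frac{bC^2}{n-m}\le3C.
\]
By Markov's inequality the second event has probability at most $169M/C$. Thus the mafia wins with conditional probability at most $205M/C\le AM/L$. Averaging with \eqref{eq:EM} proves \eqref{eq:open}.

Now let all $a_i$ equal $b$, so that $Q\le n/\sqrt b$. If $d\le(n-m)/4$, then \eqref{eq:open} gives $w_{\rm open}\le Am/Q$, and we combine this with \eqref{eq:nurses} when $d\geq 1$. If $d>(n-m)/4$, then $B\le A\sqrt{nd}$ and \eqref{eq:nurses} alone is enough. The lower bound is that of Theorem~\ref{t:general}.
\end{proof}

\section{Further remarks}
\label{s:remarks}

The strength of plain roles comes from knowing how many cards of each kind were dealt. Suppose that there are no Nurses and each citizen draws his name independently from a fixed distribution. Then the mafia can draw names from the same distribution, the imitation is perfect again, and the balanced size returns to $\sqrt n$. For a game designer, the way of dealing may thus matter as much as the abilities printed on the cards.

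We have not tried to optimize the constants. The estimates describe large games, and a small game without Nurses is better evaluated directly from Proposition~\ref{p:reduction}.

Three questions remain open. First, for $k$ equal roles with $1\ll k\ll n$, is there a sharp threshold at a constant multiple of $\sqrt{nk}$? Second, what is the balanced size in an open debate when the deck is very uneven? For one common role and $k$ unique cards, with $\sqrt n\ll k\ll n$, our results only place it between the orders $\sqrt n$ and $k$. Third, what are the Nurses worth if they cannot protect themselves, or if their saves are not announced? Our strategy for the mafia still works under those rules, but the strategy of Section~\ref{s:nurses} does not.

\appendix

\section{Replacing the secretary with private messages}
\label{a:secretary}

We use the theorem of Rabin and Ben-Or \cite{RB} (see also \cite{CDDHR}). Suppose that the players have synchronous private channels and broadcast, and that fewer than half of them are controlled by an adversary with unlimited computing power. Take any finite randomized function with one input and one output for each player, and any $\varepsilon>0$. Then there is a finite protocol that evaluates the function securely, with guaranteed delivery of the outputs. That is, up to statistical distance $\varepsilon$, the adversary can do no more than choose the inputs of its players and read their outputs. When such protocols are run one after another, the errors add up \cite{Canetti}.

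The use of this theorem to simulate a mediator follows \cite{Carminati}. We give the details because in our game players leave, and the secretary's memory has to outlive them. The citizens have a strict majority on each of the at most $n$ days. So we may assume that the living players can evaluate functions ideally.

Let $\mathbb F$ be a large finite field containing the labels. On the first day each player $u$ inputs his label $x_u$. For every ordered pair $(v,u)$ of players, the function gives to $v$ an independent uniform key $(\alpha_{vu},\beta_{vu})\in\mathbb F^2$. It gives to $u$ the tag $\alpha_{vu}x_u+\beta_{vu}$.

Then, on each day, all living players input their labels, tags and keys to a second function. It accepts a label if its tags agree with the keys of more than half of the living players. A citizen's label is always accepted. A changed label can be accepted only if the mafia guesses a number $\alpha_{vu}$ held by a citizen $v$. The tags are independent of these numbers, and there are at most $n^3$ guesses in the whole game. So this happens with probability at most $n^3/|\mathbb F|$, which we can make arbitrarily small.

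A player whose label is rejected must be in the mafia. The function announces him, and from then on he has a new label $0$, for which $c_0=0$. The vector $\bc$ is public. So the function can compute $\bbm$ and name a victim as the secretary would, using \eqref{eq:W} with the additional label. The keys, the tags and the rejections tell the mafia nothing about the citizens' cards.

The mafia has gained one option, which is to move a member from a label $i$ to the label $0$. This does not increase $W$. Indeed, from the new state we can copy any rule for the old one, by treating that player as if he still had the label $i$. Hence $W(\bc,\bbm)$ is a supermartingale. The mafia wins with probability at most $\max_{\boldsymbol\mu}W(\mathbf a,\boldsymbol\mu)$ plus an arbitrarily small error, which completes the proof of Proposition~\ref{p:reduction}.

\section{Proof of Lemma~\ref{l:reserve}}
\label{a:reserve}

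We may take $V$ to be the exact number of cleared citizens. Put $L=V^2/(45^2X_0)$, and note that $X_0>2L$. If $L<16$, the lemma follows from \eqref{eq:classical}, so let $L\ge16$.

Write $X_t=X_0-2t$, and let $T$ be the first $t$ with $X_t\le2L$. Then $X_T\ge L$. We say that there is an \emph{alarm} on a morning $t\le T$ if
\[
M_t>\tfrac14\sqrt{LX_t}.
\]
Without an alarm $M_t\le X_t/4$. So the mafia can win only if there is an alarm, or if there is none and $M_T\ge1$.

Take $p=\lfloor L/8\rfloor$. At an alarm $M_t>L/4\ge2p$, so $(M_t)_p\ge(M_t/2)^p$. The supermartingale \eqref{eq:decay} is then at least $(\sqrt L/12)^p$. Hence
\begin{align}
\Pr[\text{alarm}]\le\left(\frac{12M_0}{\sqrt{LX_0}}\right)^p\le\frac{3M_0}{\sqrt{X_0}}\,2^{1-p},\label{eq:alarm}
\end{align}
since the base equals $540M_0/V\le1/2$ and is also at most $3M_0/\sqrt{X_0}$.

If there is no alarm on a morning $t<T$, the number of citizens at the next nightfall is at least
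\[
X_t-1-\tfrac14\sqrt{LX_t}\ \ge\ X_t\left(1-\tfrac12\sqrt{L/X_t}\right).
\]
So a given citizen dies on that night with probability at most
\[
\eta_t=\frac{1+\sqrt{L/X_t}}{X_t}.
\]
Comparing sums with integrals, we get
\[
\sum_{t<T}\eta_t\le\frac12\ln\frac{X_0}L+1,\qquad\sum_{t<T}\eta_t^2\le\frac2L\le1.
\]
Put $\theta_t=\frac12\prod_{t\le u<T}(1-\eta_u)$. As $1-\eta\ge e^{-\eta-\eta^2}$ for $0\le\eta\le1/2$, we have $\theta_0\ge\frac1{15}\sqrt{L/X_0}$, that is, $\theta_0V\ge3L$.

Let $V_t$ count the survivors among the $V$ citizens who were cleared at the start. They are never lynched. Before an alarm, whatever the outcome of the day,
\[
\E\,(1-\theta_{t+1})^{V_{t+1}}\le(1-\theta_{t+1})^{V_t}\left(1+\frac{V_t\,\eta_t\,\theta_{t+1}}{1-\theta_{t+1}}\right)\le(1-\theta_t)^{V_t},
\]
by Bernoulli's inequality. The number $M$ changes only by day. Together with \eqref{eq:decay}, this shows that
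\[
\frac{M_t}{\sqrt{X_t+1}}\,(1-\theta_t)^{V_t}
\]
is a supermartingale up to the first alarm or the time $T$. It starts at no more than $e^{-3L}M_0/\sqrt{X_0}$. If $M_T\ge1$, its value at $T$ is at least $4^{-L}/\sqrt{2L+1}$, because $V_T\le X_T\le2L$. Therefore
\[
\Pr[\text{no alarm and }M_T\ge1]\le\frac{M_0}{\sqrt{X_0}}\,4^L\sqrt{2L+1}\,e^{-3L}\le\frac{M_0}{\sqrt{X_0}}\,e^{-L}.
\]
Adding \eqref{eq:alarm} proves the lemma.

\end{document}
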